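# A Ten-Period Threshold for Stochastic Frontiers with Two-Way Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**: In simulations of fixed-effects stochastic frontiers, dummy-variable maximum likelihood often estimates the noise variance as exactly zero. This paper determines the panel lengths at which that outcome is unavoidable. With at most ten periods and an increasing number of producers, every global maximizer of the normal–half-normal likelihood has zero noise variance with probability tending to one. This holds for all true error scales, even when the data contain no inefficiency. It allows time effects and a nonparametric frontier, and it extends to every composed error with finite variance that is a strictly increasing convex transform of a normal variable. Ten cannot be replaced by a larger number. In any longer panel, the collapse is absent when inefficiency is small relative to noise, although it persists when inefficiency is large. We also obtain the probability limit of the collapsed estimator.

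## 1 Introduction

A stochastic frontier divides a producer's output shortfall into inefficiency and noise. The true fixed-effects estimator of Greene (2005) makes this division by maximum likelihood, with one intercept per producer. Its incidental-parameter bias has motivated estimators that remove the intercepts (Chen et al., 2014; Belotti and Ilardi, 2018; Bellio and Grassetti, 2024).

Nie, Pan and Zhang (2026) extend such elimination to a Gaussian process frontier with two-way effects. One of their comparisons shows more than an ordinary bias. With 50 producers, ten periods and a true noise scale of 0.1, the dummy-variable estimator of that scale has bias −0.1000 and root mean squared error 0.1000. The authors note that the Gaussian factor $(T-1)/T$ does not describe this estimator. We ask for which panel lengths the estimate must be zero, whatever the true error scales are.

The existing evidence is numerical. It includes the simulations of Chen et al. (2014) and Belotti and Ilardi (2018), and Belotti et al. (2013) suggest about ten periods as a practical minimum. Closest to our question, Zhang (2026a, Appendix C.7) finds in one design that the likelihood increases toward zero noise with three and five periods. He explains that each intercept can be placed at the producer's largest observation, and he reports an interior local maximum with ten periods. Zhang (2026b) studies the information that remains once the intercepts are removed. In cross sections, the same boundary is a known small-sample difficulty of skew-normal likelihoods (Azzalini and Capitanio, 1999; Azzalini and Arellano-Valle, 2013). We know of no theorem that locates the global maximum in the panel problem.

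We prove three results. First, with $T\le10$ the global maximum has zero noise for all true error scales, and for a nonparametric class of error laws. Second, with any $T\ge11$ both outcomes occur, so the threshold is exact. Third, the collapsed estimator has an explicit limit, which reports substantial inefficiency even when every producer is efficient. The main difficulty is to exclude all interior points of a nonconcave likelihood. With Gaussian errors and ten periods, the boundary beats the correctly specified Gaussian fit by only 0.012 in log likelihood per observation.

Section 2 states the results and Section 3 develops the method. Section 4 returns to the simulation evidence, and Section 5 concludes. Appendix A contains the proofs.

## 2 Dummy-variable likelihood with two-way fixed effects

### 2.1 Model and assumptions

The data satisfy
$$y_{it}=\alpha_i+\gamma_t+f(x_{it})-z_{it},\qquad z_{it}=u_{it}-v_{it},\qquad i\le N,\quad t\le T.$$
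Throughout, $T\ge2$ is fixed, $N\to\infty$ and $n=NT$. The effects are unrestricted, and we condition on the inputs.

**Assumption 1 (Errors).** The $z_{it}$ are i.i.d. from a fixed continuous law with finite variance $\sigma_z^2$.

**Assumption 2 (Frontier).** The likelihood is maximized over a class $\mathcal F_N$ that contains the true frontier and does not depend on the errors. It is either a linear space of dimension $o(N)$, or a closed ball of radius $o(\sqrt N)$ in the reproducing kernel Hilbert space of a fixed bounded kernel.

Assumption 2 covers translog frontiers, sieves and the squared-exponential kernel.

The fitted model takes $u_{it}\sim N^+(0,\sigma_u^2)$ and $v_{it}\sim N(0,\sigma_v^2)$ to be independent. With $\sigma^2=\sigma_u^2+\sigma_v^2>0$ and $\lambda=\sigma_u/\sigma_v$, the fitted density of $z_{it}$ is $(2/\sigma)\phi(z/\sigma)\Phi(\lambda z/\sigma)$. At $\sigma_v=0$ the last factor is $\mathbf 1\{z\ge0\}$.

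We say that the likelihood **collapses** if, with probability tending to one, every parameter value with $\sigma_v>0$ has strictly smaller likelihood than some parameter value with $\sigma_v=0$.

### 2.2 The ten-period threshold

Call an error law *Gaussian-convex* if it is the law of $G(Z)$, where $Z\sim N(0,1)$ and $G$ is convex and strictly increasing. These laws are at least as right-skewed as the normal in the order of van Zwet (1964).

If $z$ is a convex function of a Gaussian vector, then $x\mapsto\Phi^{-1}\{P(z\le x)\}$ is concave (Ehrhard, 1983). The class therefore contains every normal–half-normal law, including those with $\sigma_u=0$ or $\sigma_v=0$. It also contains the normal–exponential and normal–lognormal laws.

**Theorem 1 (Collapse with at most ten periods).** *Suppose Assumptions 1 and 2 hold, the error law is Gaussian-convex, and $2\le T\le10$. Then the likelihood collapses.*

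*Proof.* See Appendix A.5.

**Theorem 2 (Longer panels).** *Suppose Assumptions 1 and 2 hold and the errors are normal–half-normal with true ratio $\lambda_0=\sigma_u/\sigma_v\in[0,\infty]$. For each $T\ge11$ there are constants $0<\lambda_T^-\le\lambda_T^+<\infty$ with the following properties.*

1) *If $\lambda_0<\lambda_T^-$, then with probability tending to one no parameter value with $\sigma_v=0$ maximizes the likelihood.*
2) *If $\lambda_0>\lambda_T^+$, the likelihood collapses.*

*Proof.* See Appendix A.6.

Thus the likelihood collapses for all true error scales if and only if $T\le10$.

### 2.3 Limit of the collapsed estimator

For the errors $z_1,\dots,z_T$ of one producer, define
$$r_t=z_t-\bar z,\qquad D=\bar z-\min_tz_t,\qquad \beta=1-1/T,$$
$$d=ED,\qquad \Delta^2=ED^2,\qquad s^2=Er_1^2=\beta\sigma_z^2.$$
Let $m_T$ and $q_T$ be the first two moments of the maximum of $T$ independent standard normals. Put $V_T=q_T-m_T^2$. For Gaussian errors, $(\Delta^2+s^2)/s^2$ equals
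$$R_T=(q_T+1-2/T)/\beta .$$
This ratio crosses 4 between ten and eleven periods.

**Table 1.** Moments of the normal maximum (Teichroew, 1956) and the ratio $R_T$.

| $T$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| $m_T$ | 1.162964 | 1.267206 | 1.352178 | 1.423600 | 1.485013 | 1.538753 | 1.586436 |
| $q_T$ | 1.800020 | 2.021739 | 2.220304 | 2.399535 | 2.562617 | 2.712104 | 2.850028 |
| $R_T$ | 3.0000 | 3.2261 | 3.4237 | 3.5995 | 3.7579 | 3.9023 | 4.0350 |

**Corollary 1 (Spurious inefficiency).** *Under the conditions of Theorem 1 or of Theorem 2(2), with probability tending to one a global maximizer exists, and every global maximizer has $\hat\sigma_v=0$ and rates each producer fully efficient in at least one period. Moreover,*
$$\hat\sigma_u^2\to_p\Delta^2+s^2 .$$
*If $\sigma_u=0$ and $T\le10$, then $\hat\sigma_u^2\to_p(q_T+1-2/T)\sigma_v^2$. The likelihood-ratio statistic for the true hypothesis $\sigma_u=0$, divided by $n$, then converges in probability to $\log(4/R_T)>0$.*

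*Proof.* See Appendix A.2.

## 3 Weight rules and the global maximum

### 3.1 The profile criterion

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the average inner product and norm over the $n$ cells. The fitted shortfall under any candidate parameter has the form $a_i+r_{it}+\xi_{it}$. Here $a_i$ is free, and $\xi$ is the within-producer demeaned error in the fitted $f+\gamma$.

Put $\psi=-\log\Phi$, $k=\lambda/\sigma$ and $L=\log2$. After maximizing over $\sigma$ at fixed $k$, minus the average log likelihood is, up to a constant,
$$C(a,\xi,k)=\tfrac12\log(\|a\|^2+\|r+\xi\|^2)+\frac1n\sum_{i,t}\psi\{k(a_i+r_{it}+\xi_{it})\}.\tag{1}$$
We call the last term the penalty. At $\sigma_v=0$ the best intercept is $a_i=D_i(\xi)=-\min_t(r_{it}+\xi_{it})$, which gives
$$C_0(\xi)=\tfrac12\log(\|D(\xi)\|^2+\|r+\xi\|^2).\tag{2}$$
An interior fit with $\|a\|=A<\Delta$ reduces the logarithmic term by about
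$$J(A)=\tfrac12\log\frac{\Delta^2+s^2}{A^2+s^2}.$$
We must show that its penalty is larger, however the $N$ intercepts are chosen.

### 3.2 A sufficient condition for collapse

We use convex duality. A *weight rule* is a nonnegative, square-integrable, permutation-equivariant function $(w_1,\dots,w_T)$ of $(z_1,\dots,z_T)$ with $Ew_1=1$. Its *reach* is
$$A=-E(w_1r_1)\big/(E\bar w^2)^{1/2}.$$
It has *value* $H$ if there are a constant $\kappa>0$ and a function $\Gamma$ such that $E\Gamma(w_1)\ge H$ and, almost surely,
$$\psi(x)\ge\Gamma(w_1)-\kappa w_1x\quad\text{for all }x.$$
Asymptotically, every fit with $\|a\|$ below the reach pays a penalty of at least $H$.

The constant rule $w_t=1$ has reach $0$. The minimum rule $w_t^{\min}=T\,\mathbf 1\{z_t=\min_jz_j\}$ has reach $d$.

**Lemma 1 (Values of a rule).** *Let $L'=0.6928$.*

1) *Every rule has value $L/Ew_1^2$.*
2) *If $(Ew_1^{3/2})^{2/3}\le K$ and $w_1\le2.305K^3$, the rule has value $L'/K^3$.*

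*Proof.* See Appendix A.1.

**Proposition 1 (Collapse criterion).** *Suppose Assumptions 1 and 2 hold. Suppose a path of rules, indexed by a compact interval, joins the constant rule to the minimum rule. Let its reach $A$ and value $H$ be continuous, with final value at most $L/T$. If $H>J(A_+)$ along the path, the likelihood collapses.*

*Proof.* See Appendix A.2.

### 3.3 Comparison with Gaussian errors

Two inequalities reduce the Gaussian-convex class to an explicit calculation.

**Lemma 2 (Boundary variance).** *For a Gaussian-convex law,*
$$\Delta^2+s^2\le\sigma_z^2+d^2\{1+(V_T-2/T)_+/m_T^2\}.$$

*Proof.* See Appendix A.3.

Write $S=1-\Phi$ and $\ell_j=S-S^j$, and define
$$\delta_j=\frac1{m_j}\int G'\ell_j\,dx,\qquad g=EG'(Z),\qquad \Psi(a,\varsigma)=EG(\varsigma Z-a).$$
Each $\ell_j/m_j$ is a probability density, and $d=m_T\delta_T$. Set
$$(a_9,\varsigma_9,\eta_9)=(1.265,\,0.72,\,0.004),\qquad(a_{10},\varsigma_{10},\eta_{10})=(1.342,\,0.697,\,0.002).$$

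**Lemma 3 (Shifted normal means).** *For a Gaussian-convex law:*

1) *$\delta_j$ is nonincreasing in $j$, $m_j\delta_j$ is nondecreasing in $j$, and $g\ge0.999\,\delta_5$.*
2) *Let $j\in\{9,10\}$, $0\le a\le a_j$ and $\varsigma\ge0$. If $(a,\varsigma)$ lies on or below the broken line through $(0,1)$, $(1/3,1)$ and $(a_j,\varsigma_j)$, then*
$$\Psi(0,1)-\Psi(a,\varsigma)\ge(a-\eta_j/3)\,\delta_j .$$

*Proof.* See Appendix A.4.

## 4 Relation to the Monte Carlo evidence

The ten-period design of Nie, Pan and Zhang (2026) has $\sigma_u=0.6$, $\sigma_v=0.1$ and no time effects. Our proofs are unchanged when time effects are absent from both the data and the fit. The reported bias of $\hat\sigma_v$ moves from −0.0994 to −0.1000 as $N$ rises from 25 to 50. Theorem 1 shows that a zero estimate is the large-$N$ outcome, and that no other choice of error scales would avoid it.

With $T=20$ their reported bias is near −0.08. At that length the outcome depends on $\lambda_0$, and Theorem 2 does not say which case contains $\lambda_0=6$.

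The interior maximum reported by Zhang (2026a) at $T=10$ is a local one, so it does not conflict with Theorem 1. For large $N$, a routine that returns $\hat\sigma_v>0$ under the conditions of that theorem has missed the global maximum.

## 5 Conclusion

With ten or fewer periods and many producers, dummy-variable maximum likelihood turns a stochastic frontier into a deterministic one. At $T=10$, pure noise with scale $\sigma_v$ is reported as inefficiency with scale $1.874\,\sigma_v$. Exchanging the two indices gives the same result for at most ten producers observed over many periods with time dummies. These findings strengthen the case for eliminating the effects.

The results are asymptotic and concern global maxima. For $T\ge11$ we have not shown that a single value of $\lambda_0$ separates the two regimes.

## Appendix A. Proofs

Let $c=\sqrt{2/\pi}$, and let $h=\phi/S$ be the normal hazard. We use the facts that $h'=h(h-x)\in(0,1)$ and that $h$ is convex (Sampford, 1953). Every numerical check evaluates elementary functions, $\Phi$ and tabulated moments of the normal maximum at finitely many stated points.

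### A.1 Proof of Lemma 1

**Step 1 (Curvature of roots of $\psi$).** Put $\mu=\phi/\Phi$. Let $Y$ have the law of $x-Z$ given $Z<x$. Its mean $e_x=x+\mu(x)$ increases in $x$, and $EY^2=1+xe_x$.

The density of $Y/e_x$ is proportional to $\exp(xe_xy-e_x^2y^2/2)$ on $y>0$. For $x<x'$, the ratio of the density at $x'$ to that at $x$ is log-concave, and both have mean one. Hence $\varrho(x)=EY^2/e_x^2$ decreases. The same comparison with the unit exponential gives $\varrho\le2$.

Since $\psi'=-\mu$ and $\psi''=\mu e_x$, the function $(\psi^{1/j})''$ has the sign of
$$U_j=\psi-(1-1/j)\mu/e_x,\qquad\text{where}\quad U_j'=\mu\{(1-1/j)\varrho-1\},\quad U_j(\infty)=0.$$
Thus $U_2\ge0$, and $\psi^{1/2}$ is convex. The function $U_3$ is unimodal, and $U_3(0)=L-2/3>0$. So $\psi^{1/3}$ is concave and then convex, with any inflection to the left of zero.

**Step 2 (Tangents at zero).** Convexity gives $\psi(x)\ge L\{1-cx/(2L)\}_+^2$. Therefore
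$$\psi(x)\ge L(2w-w^2)-cwx\qquad(w\ge0).\tag{3}$$
At $x_*=-1.34$ we have $\psi(x_*)>2.4065>L\{1-cx_*/(3L)\}^3$. By Step 1, $\psi(x)\ge L\{1-cx/(3L)\}_+^3$ on $[x_*,\infty)$. On that interval,
$$\psi(x)\ge L(3w-2w^{3/2})-cwx\qquad(0\le w\le9/4).\tag{4}$$
For $x<x_*$ we have $\mu(x)>1.80>9c/4$, so $\psi(x)+cwx$ decreases there. Hence (4) holds for every $x$.

**Step 3 (Scale the weights).** For part 1, take $w=w_1/Ew_1^2$ in (3). For part 2, take $w=0.975\,w_1/K^3\le9/4$ in (4), and use $L(2.925-2\cdot0.975^{3/2})>L'$. ∎

### A.2 Proofs of Proposition 1 and Corollary 1

**Step 1 (Extend the path to reach $\Delta$).** For $\omega\in[0,1]$, take $w_t=w_t^{\min}(1-\omega+\omega D/d)$. Write $V=\operatorname{Var}D$ and $P=1+\omega^2V/d^2$. This rule has value $L/(TP)$, and its reach $A=(d+\omega V/d)/\sqrt P$ satisfies
$$\Delta^2-A^2=V(1-\omega)^2/P .$$
As a function of $A^2$, $J$ is convex. Also $J(\Delta)=0$, and $J(d)<L/T$ by hypothesis. Hence
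$$J(A)\le J(d)(1-\omega)^2/P<L/(TP).$$
By compactness and the intermediate value theorem, there is $\epsilon_0>0$ such that every $A\in[0,\Delta]$ is the reach of a rule with value $J(A)+\epsilon_0$.

**Step 2 (Control the fitted frontier).** Let $\eta$ be an array whose producer blocks are i.i.d., square integrable, have mean zero and sum to zero. Then
$$\sup_\xi|\langle\eta,\xi\rangle|/(1+\|\xi\|)=o_p(1).\tag{5}$$
For a linear class, the projection of $\eta$ on a space of dimension $o(N)$ has expected squared norm $o(1)$.

For a kernel ball, first remove the projection on the time dummies, which has norm $o_p(1)$. Let $\tilde\eta$ be the remainder and $\mathbf K$ the kernel matrix. Then $|\langle\tilde\eta,\xi\rangle|$ is at most the diameter of the ball times $(\tilde\eta'\mathbf K\tilde\eta)^{1/2}/n$, and $E\tilde\eta'\mathbf K\tilde\eta=O(\operatorname{tr}\mathbf K)=O(n)$. This proves (5).

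By exchangeability, (5) applies to $r$ and to $w-\bar w$ for any fixed rule. In particular, uniformly in $\xi$,
$$\|r+\xi\|^2=s^2+\|\xi\|^2+o_p(1)(1+\|\xi\|).\tag{6}$$

**Step 3 (Exclude small intercept vectors).** Put $C_*=\frac12\log(\Delta^2+s^2)$, so that $C_0(0)\to_pC_*$. We need only consider candidates with $\sigma_v>0$ and $C\le C_0(0)$. By (6), their values of $\|\xi\|$ are bounded by a constant with probability tending to one.

For a fixed rule with reach $A$, uniformly over these candidates,
$$\langle w,a+r+\xi\rangle\le\|\bar w\|\|a\|+\langle w,r\rangle+\langle w-\bar w,\xi\rangle=\|\bar w\|(\|a\|-A)+o_p(1).$$
If $\|a\|\le A-\epsilon$, this is negative with probability tending to one. The penalty is then at least $H-o_p(1)$ for every $k\ge0$.

Choose $\epsilon$ so small that $J$ changes by less than $\epsilon_0/2$ on intervals of length $2\epsilon$. Take finitely many rules from Step 1 whose reaches form a grid on $[0,\Delta]$ with mesh at most $\epsilon$. If $\|a\|\le\Delta-\epsilon$, some grid point lies in $[\|a\|+\epsilon,\|a\|+2\epsilon]$. Then $C\ge C_*+\epsilon_0/2-o_p(1)$, a contradiction.

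Since $\epsilon$ can be arbitrarily small, $\|a\|\ge\Delta-o_p(1)$ uniformly over the candidates. By (1) and (6), both $\|\xi\|$ and the penalty are then uniformly $o_p(1)$.

**Step 4 (Reach the boundary exactly).** Suppose one of these candidates has $\|a\|\le\|D(\xi)\|$. For each producer, put weight $w_{it}=TD_i(\xi)$ on one period that minimizes $r_{it}+\xi_{it}$, and zero elsewhere. Then
$$\langle w,a+r+\xi\rangle=\langle D(\xi),a\rangle-\|D(\xi)\|^2\le0 .$$
Applying (3) to the best multiple of $w$, the penalty is at least $L\langle w,1\rangle^2/\|w\|^2$. Since $\|D(\xi)-D(0)\|\le\sqrt T\|\xi\|$, this bound converges to $Ld^2/(T\Delta^2)>0$. That contradicts Step 3.

Hence $\|a\|>\|D(\xi)\|$, and so $C>C_0(\xi)$. This proves Proposition 1.

**Step 5 (The boundary fit).** This step uses only Assumptions 1 and 2. The set of possible $\xi$ is closed. By (6), with probability tending to one $C_0$ is finite, continuous and coercive, so it attains its minimum.

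The rule with $\omega=1$ in Step 1 has reach $\Delta$. From $\langle w,D(\xi)+r+\xi\rangle\ge0$ and (5),
$$\|D(\xi)\|\ge\Delta-o_p(1)(1+\|\xi\|).$$
Together with (6), this gives $\min C_0\to_pC_*$.

At the boundary fit, $\hat\sigma_u^2=\exp(2\min C_0)$, and each producer's smallest fitted shortfall is zero. Under the restriction $\sigma_u=0$ we have $k=0$, and the minimum of (1) converges to $\frac12\log(4s^2)$. Corollary 1 follows, using Table 1 and $R_2=2$, $R_3<2.5$, $R_4<2.8$. ∎

### A.3 Proof of Lemma 2

Write $z_t=G(Z_t)$ and $M=\min_tZ_t$.

**Step 1 (Covariance of the mean and the minimum).** We have $E(\bar z\mid M=x)=G(x)/T+\beta E\{G(Z)\mid Z>x\}$. By convexity of $G$, its derivative satisfies
$$G'(x)/T+\beta h(x)E\{G(Z)-G(x)\mid Z>x\}\ge G'(x)\{1/T+\beta h'(x)\}.$$
Equality holds for linear $G$.

Hoeffding's identity writes the covariance of two functions of $M$ as the integral of the product of their derivatives against $F_M(x\wedge x')\{1-F_M(x\vee x')\}\,dx\,dx'$. This measure has mass $V_T$, and its density is totally positive of order two. After normalization, increasing functions are therefore nonnegatively correlated under it (Karlin and Rinott, 1980).

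Apply this to $G'(x)G'(x')$ and $1/T+\beta h'(x')$. Since $\operatorname{Cov}(\bar Z,M)=1/T$,
$$\operatorname{Cov}\{\bar z,G(M)\}\ge\operatorname{Var}G(M)/(TV_T).$$
Consequently,
$$\operatorname{Var}D\le\sigma_z^2/T+(V_T-2/T)\operatorname{Var}G(M)/V_T .$$
This proves the lemma when $V_T\le2/T$, which includes $T=2$. For $T\ge3$ it suffices to show that $\operatorname{Var}G(M)\le V_Td^2/m_T^2$.

**Step 2 (Reduce to hinge functions).** Up to constants, $G$ is a nonnegative mixture of the identity and the functions $(x-t)_+$. The standard deviation of $G(M)$ is subadditive in $G$, and $d$ is linear in $G$. It therefore suffices to treat $G(x)=(x-t)_+$.

Define
$$F=1-S(t)^T,\quad e_1(t)=E(Z-t\mid Z>t),\quad e_T(t)=E(M-t\mid M>t),\quad v=\operatorname{Var}(M\mid M>t).$$
The variance of $G(M)$ is $X(t)=(1-F)(v+Fe_T^2)$, and $d(t)=Se_1-S^Te_T$. Their derivatives are $X'=-2F(1-F)e_T$ and $d'=-\ell_T$. Using $\ell_T\le F$,
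$$-\frac{2X}{X'}=e_T+\frac{v}{Fe_T},\qquad-\frac d{d'}\ge e_T+\frac{e_1-e_T}F .$$
As $t\to-\infty$, $X/d^2\to V_T/m_T^2$. So it suffices to prove $v\le e_T(e_1-e_T)$, which makes $X/d^2$ nonincreasing.

**Step 3 (Bound the truncated variance).** The variance of a continuous variable equals the mean square of its mean residual life evaluated at that variable (Hall and Wellner, 1981). Since $e_T$ decreases,
$$v\le e_T(t)\,E\{e_T(M)\mid M>t\}.$$
Put $\Lambda=\int_t^xh$. The last expectation equals $\int_t^\infty T\Lambda e^{-T\Lambda}dx$. Hence
$$e_1-e_T-E\{e_T(M)\mid M>t\}=\int_0^\infty\frac{e^{-\Lambda}-(1+T\Lambda)e^{-T\Lambda}}{\Lambda}\cdot\frac\Lambda h\,d\Lambda .$$
The first factor changes sign once, from negative to positive, and integrates to $\log T-1>0$. The second factor increases, because $dh/d\Lambda=h-x$ decreases and so $h$ is positive and concave in $\Lambda$. The integral is therefore positive. ∎

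### A.4 Proof of Lemma 3

**Step 1 (Monotonicity in $j$).** The kernels $\ell_j$ increase in $j$. The ratio $\ell_j/\ell_{j+1}$ and the derivative $G'$ both increase in $x$. These facts give the two monotonicity claims.

**Step 2 (The mean slope and the first vertex).** For $a=0$ let $\ell_*=\phi$. For $a=1/3$ let $\ell_*(x)=3\{\Phi(x+1/3)-\Phi(x)\}$. Then $\int G'\ell_*$ equals $g$ in the first case and $3\{\Psi(0,1)-\Psi(1/3,1)\}$ in the second.

Consider $U=(1-\eta)\ell_j/m_j-\ell_*$ as a function of $\Phi(x)\in[0,1]$. It vanishes at both ends. Its second derivative has the sign of
$$e^{-ax-a^2/2}-(1-\eta)j(j-1)S^{j-2}\phi/m_j .$$
By log-concavity of $S^{j-2}\phi$, this expression is negative on an interval at most. Thus $U$ is convex, then concave, then convex, and $\{U>0\}$ is an interval.

The following values show that $U(x_1)>0$ and $\int_{-\infty}^{x_1}\ell_*\le\eta$. For $a=1/3$, convexity of $\Phi$ on the negative axis bounds the integral by $\{\Phi(x_1)+\Phi(x_1+a)\}/2$.

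| $a$ | $j$ | $\eta$ | $x_1$ | $(1-\eta)\ell_j(x_1)/m_j$ | $\ell_*(x_1)$ | Bound on integral |
|---|---|---|---|---|---|---|
| 0 | 5 | 0.001 | −3.1 | 0.00332 | 0.00327 | 0.00097 |
| 1/3 | 9 | 0.004 | −2.9 | 0.00993 | 0.00980 | 0.00351 |
| 1/3 | 10 | 0.002 | −3.1 | 0.00562 | 0.00559 | 0.00191 |

Hence $\ell_*\mathbf 1\{x>x_1\}-(1-\eta)\ell_j/m_j$ has nonnegative integral and changes sign once, from negative to positive. Since $G'$ is nonnegative and increasing, $\int G'\ell_*\ge(1-\eta)\delta_j$. This completes part 1 and proves part 2 at $(1/3,1)$.

**Step 3 (The second vertex).** Put $\theta=a_j/m_j$ and $P=\theta jS^{j-1}+1-\theta$. Let $W\phi$ be the $N(-a_j,\varsigma_j^2)$ density, so that
$$W(x)\propto\exp\{-\tau(x+x_0)^2/2\},\qquad\tau=\varsigma_j^{-2}-1,\qquad x_0=a_j/(1-\varsigma_j^2).$$
Both $P\phi$ and $W\phi$ are densities with mean $-a_j$, and $\int GP\phi=\Psi(0,1)-a_j\delta_j$.

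Suppose that $\{P<W\}$ is an interval. Subtracting from $G$ its secant through the endpoints gives $\int GW\phi\le\int GP\phi$, which is the classical cut criterion. This proves part 2 at $(a_j,\varsigma_j)$. It remains to verify the interval property.

For $x>-x_0$ put $\Lambda=\log(W'/P')$. Then
$$\Lambda'(x)=(x+x_0)^{-1}-\tau(x+x_0)+x+(j-2)h(x),$$
which is convex. Let $\tilde W$ be the tangent to $W$ at $-7/3$.

| $j$ | $\max W$ | $\tilde W(-2.5)$ | $P(-2.5)$ | $\tilde W(-2)$ | $P(-2)$ | $\Lambda'(-2)$ |
|---|---|---|---|---|---|---|
| 9 | 7.315 | 7.347 | 7.442 | 6.390 | 6.526 | −0.60 |
| 10 | 8.267 | 8.326 | 8.374 | 7.164 | 7.218 | −0.56 |

Since $P$ decreases, $P>W$ on $(-\infty,-2.5]$. On $[-2.5,-2]$ both functions are concave, because $\tau(x+x_0)^2<1$ and $x+(j-2)h(x)<0$. So $P>\tilde W\ge W$ there.

On $[-2,\infty)$, $\Lambda$ decreases and then increases, and $(P-W)'$ has the sign of $\Lambda$. Thus $P-W$ starts positive and at most rises, falls and rises again. Its negative set is an interval.

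**Step 4 (Interpolate).** The function $\Psi$ is jointly convex, and it is nondecreasing in $\varsigma\ge0$. The inequality therefore extends from the three vertices to the stated region. ∎

### A.5 Proof of Theorem 1

We construct the path required by Proposition 1.

**Step 1 (At most four periods).** The values $V_2=0.682$, $V_3=0.559$ and $V_4=0.492$ are at most $2/T$. With $x=d/s$, Lemma 2 gives $(\Delta^2+s^2)/s^2\le1/\beta+x^2$.

Take $w=1-\theta+\theta w^{\min}$ for $\theta\in[0,1]$. Its reach is $\theta d$, and it has value $L/P$ with $P=1+(T-1)\theta^2$. We need
$$4^{1/P}(1+\theta^2x^2)>1/\beta+x^2.\tag{7}$$
The bound $d\le\sigma_z(T-1)/\sqrt{2T-1}$ of Hartley and David (1954) gives $0<x^2\le T(T-1)/(2T-1)$.

Both sides of (7) are affine in $x^2$. At $x=0$ the weak inequality holds, because $4^{1/T}\ge1/\beta$. At the upper endpoint the right side is at most $64/21<3.05$. The left side is at least $4^{1/P}(3+4P)/7$. This is minimized where $4P^2=2L(3+4P)$, and its minimum exceeds $3.14$. Thus (7) holds.

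From now on $5\le T\le10$, so $V_T>2/T$. Normalize $\delta_T=1$. Let $j=\max(T,9)$ and $c_T=m_T/m_j$. Lemma 3 gives $c_T\le\delta_j\le1$ and $g\ge0.999$.

**Step 2 (Define the path).** The variables $\rho_t=(Z_t-\bar Z)/\sqrt\beta$ are standard normal with correlation $-1/(T-1)$. For $0\le p\le2$ put $b=2p/(3+2p)$, and let $W_p\phi$ be the $N(-\sqrt p,1-b)$ density. Gaussian integration gives
$$K(p)^3:=\{EW_p(Z)^{3/2}\}^2=\frac{(1+2p/3)^{3/2}}{1+p}\exp\frac{p(3+2p)}{4(1+p)},$$
$$Q(p):=EW_p(Z)^2=\frac{3+2p}{\sqrt{9+12p}}\exp\frac{p(3+2p)}{3+4p}.$$
Put $\varepsilon(p)=Q(p)-1-p$, and use the rules
$$w_t=(1-\omega)W_p(\rho_t)+\omega w_t^{\min}.$$
On the first leg of the path, $\omega=0$ and $p$ runs from $0$ to the value $p_T$ in Table 2. On the second leg, $p=p_T$ and $\omega$ runs from $0$ to $1$.

**Step 3 (Compute the value).** Let $K_\omega=(1-\omega)K(p)+\omega T^{1/3}$. Minkowski's inequality gives $(Ew_1^{3/2})^{2/3}\le K_\omega$. For $0<p\le2$,
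$$\frac{\sup W_p}{K(p)^3}=\Big(1+\frac b2\Big)\exp\frac3{2(2+b)}\le\frac97e^{7/12}<2.305 .$$
Table 2 shows that $\frac23T^{1/3}\le K(p_T)\le T^{1/3}$. The tangent of $K_\omega^3$ at $\omega=0$ then gives, on the second leg,
$$2.305K_\omega^3\ge2.305(1-\omega)K(p_T)^3+\omega T\ge w_1 .$$
By Lemma 1, the path has value $H=L'/K_\omega^3$. Since $K(p)$ increases, $H\ge L'/T$, with equality at the minimum rule.

**Step 4 (Bound the reach).** Expand $W_p$ in orthonormal Hermite polynomials. The squared coefficients of degrees zero and one are $1$ and $p$, and the others sum to $\varepsilon(p)$. Averaging over $t$ multiplies the contribution of degree $l$ to the second moment by $[1+(T-1)\{-1/(T-1)\}^l]/T$. This factor is zero for $l=1$ and at most $1/(T-1)$ for $l\ge2$. Hence
$$1\le E\bar w^2\le P:=1+(1-\omega)^2\varepsilon(p)/(T-1).$$

Under the probability measure with density $W_p(\rho_1)$, we have $Z_1\sim N(-a,\varsigma^2)$ and $Z_2\sim N(a/(T-1),\tilde\varsigma^2)$, where
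$$a=\sqrt{\beta p},\qquad\varsigma^2=1-\beta b,\qquad\tilde\varsigma^2=1-\beta b/(T-1)^2 .$$
Therefore
$$-E\{W_p(\rho_1)r_1\}=\beta\{\Psi(-a/(T-1),\tilde\varsigma)-\Psi(a,\varsigma)\}.\tag{8}$$

With $\tau=2p/3$, the curve $(a,\varsigma)$ satisfies
$$\Big(\frac{d\varsigma}{da}\Big)^2=\frac{2\beta\tau}{3(1+\tau)^3(1+\tau/T)}\le\frac{8\beta}{81}<0.09 .$$
The sloping segment of the broken line in Lemma 3 has slope below $-0.3$. So the whole curve lies on or below the broken line if its endpoint does. Table 2 confirms this, and Lemma 3 bounds the second term in (8).

For the first term, put $\nu^2=\sigma_z^2-g^2$. Then $E\{ZG'(Z)\}=E\{(Z^2-1)G(Z)\}\le\sqrt2\,\nu$. The tangent plane of $\Psi$ at $(0,1)$ gives
$$\Psi(-a/(T-1),\tilde\varsigma)\ge\Psi(0,1)+ag/(T-1)-\sqrt2(1-\tilde\varsigma)\nu .$$

Combining these bounds and using $\tilde\varsigma>0.98$, the reach satisfies
$$\frac{A_+}{\sqrt\beta}\ge(B-\zeta-\chi\nu)_+,\qquad B=\frac{(1-\omega)c_T\sqrt p+\omega m_T/\sqrt\beta}{\sqrt P},\tag{9}$$
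where
$$\zeta=\eta_j/3+0.001\sqrt p/T,\qquad\chi=0.72\,\beta^{3/2}b/(T-1)^2 .$$
For $T=10$ we have $\zeta\le0.0009$ and $4T\chi^2\le0.001$. For $5\le T\le9$ we have $\zeta\le0.002$ and $4T\chi^2\le0.004$.

**Step 5 (Remove the dependence on $G$).** By Lemma 2, $H>J(A_+)$ follows from
$$e^{2H}A_+^2/\beta+(e^{2H}-1/\beta)\sigma_z^2>R_T-1/\beta.\tag{10}$$
We have $\sigma_z^2\ge0.998+\nu^2$. For the six values of $T$, the bound $H\ge L'/T$ gives $e^{2H}-1/\beta\ge e^{2H}/(4T)$. Insert (9) and minimize over $\nu$. The left side of (10) is then at least
$$e^{2H}\Big\{0.998+\frac{(B-\zeta)_+^2}{1+4T\chi^2}\Big\}-\frac1\beta .$$
Since $x\mapsto\log(1+x^2)$ is 1-Lipschitz, it suffices to prove
$$F_T(p,\omega):=\frac{2L'}{K_\omega^3}+\log(1+B^2)>\log R_T+\begin{cases}0.003,&T=10,\\0.006,&5\le T\le9.\end{cases}\tag{11}$$

The function $F_T$ is elementary. We check it on grids of mesh $1/8$. A function whose second derivative is at most $\kappa\ge0$ falls no more than $\kappa/512$ below the smaller of its two neighboring grid values.

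**Step 6 (The first leg).** Write $X=3\log K$ and $y=1/(1+p)$. Differentiation gives
$$0<X'\le\tfrac34,\qquad-X''=y^2\Big\{\frac y2+\frac6{(2+y)^2}-1\Big\}\le y^2\Big(\frac12-\frac y3\Big)\le\frac16 .$$
Hence $(2L'/K^3)''\le1.011$.

Next, $Q$ is convex. Differentiate in $\tau=2p/3$ and now put $y=1/(1+2\tau)$. Then $(\log Q)'\ge\frac34(1+y^2)$ and $(\log Q)''\ge2y^2-3y^3-y$. Using $1+y^2\ge2y$,
$$Q''/Q\ge y/8+2y^2-15y^3/8>0 .$$
Thus $\varepsilon$ is convex and increasing, with $\varepsilon(0)=0$ and $\varepsilon'(2)<2$.

On each grid interval, replace $\varepsilon$ by its chord. This replaces $\log\{1+p/(1+\varepsilon/9)\}$ by a concave lower bound that is exact at the grid points. At $p=0,\frac18,\dots,2$, the values of $F_{10}(p,0)$, rounded down, are

> 1.3856, 1.3808, 1.3767, 1.3735, 1.3712, 1.3698, 1.3693, 1.3694, 1.3700, 1.3709, 1.3719, 1.3729, 1.3736, 1.3739, 1.3736, 1.3726, 1.3707.

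Therefore $F_{10}(p,0)\ge1.3673$ on $[0,2]$.

For $T=10$, $B^2$ increases in $p$. For $T<10$, the ratio of $B^2$ to its value at $T=10$ is at most one and decreases in $p$. Hence $F_T(p,0)-F_{10}(p,0)$ decreases, and on the first leg
$$F_T(p,0)\ge1.3673+F_T(p_T,0)-F_{10}(p_T,0).$$

**Step 7 (The second leg).** Let $M_0=c_T\sqrt{p_T}$, $M_1=m_T/\sqrt\beta$ and $M_\omega=(1-\omega)M_0+\omega M_1$. Put $b_*=\varepsilon(p_T)/(T-1)$. In every case $M_1>M_0$, $M_0^2>0.61$ and $b_*<0.151$.

We have $\log(1+B^2)=\log(P+M_\omega^2)-\log P$. The second derivatives in $\omega$ satisfy
$$\{\log(P+M_\omega^2)\}''\le\frac{2b_*+2(M_1-M_0)^2}{1+M_0^2},\qquad(\log P)''\ge\frac{2b_*(1-b_*)}{(1+b_*)^2}\ge\frac{2b_*}{1+M_0^2}.$$
It follows that
$$\frac{\partial^2F_T}{\partial\omega^2}\le\frac{24L'\{T^{1/3}-K(p_T)\}^2}{K(p_T)^5}+\frac{2(M_1-M_0)^2}{1+M_0^2}.$$
Table 2 reports this bound and the minimum of $F_T(p_T,\omega)$ over $\omega=0,\frac18,\dots,1$.

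**Table 2.** Constants for the proof of Theorem 1.

| $T$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $p_T$ | 1 | 1.25 | 1.5 | 1.7 | 1.8 | 2 |
| $K(p_T)$ | 1.26200 | 1.33294 | 1.40655 | 1.46750 | 1.49869 | 1.56257 |
| $\varepsilon(p_T)$ | 0.2288 | 0.4014 | 0.6388 | 0.8823 | 1.0239 | 1.3509 |
| Endpoint $a$ | 0.8944 | 1.0206 | 1.1339 | 1.2196 | 1.2649 | 1.3416 |
| Endpoint $\varsigma$ | 0.8246 | 0.7882 | 0.7559 | 0.7315 | 0.7177 | 0.6969 |
| Broken line at $a$ | 0.8314 | 0.7934 | 0.7594 | 0.7336 | 0.7200 | 0.6971 |
| Second leg: minimizing grid point | 1/4 | 1/4 | 1/8 | 1/8 | 1/4 | 1/8 |
| Second leg: grid minimum at least | 1.1255 | 1.1832 | 1.2430 | 1.3014 | 1.3514 | 1.3670 |
| Second leg: second derivative at most | 1.4 | 1.2 | 0.9 | 0.8 | 0.8 | 0.7 |
| Lower bound on first leg | 1.1441 | 1.1915 | 1.2448 | 1.3021 | 1.3594 | 1.3673 |
| Lower bound on second leg | 1.1227 | 1.1808 | 1.2412 | 1.2998 | 1.3498 | 1.3656 |
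| Right side of (11), rounded up | 1.1047 | 1.1773 | 1.2368 | 1.2868 | 1.3299 | 1.3646 |

In each column, both lower bounds exceed the last entry. Thus (11) holds along the path, and Proposition 1 proves the theorem. ∎

### A.6 Proof of Theorem 2

**Step 1 (Small inefficiency).** The inequality $R_T>4$ is equivalent to $q_T>3-2/T$. The values $q_{11}=2.850$, $q_{12}=2.978$ and $q_{13}=3.097$ establish it for $T=11,12,13$. It holds for larger $T$ because
$$q_{T+1}-q_T=\int_0^\infty2x\,\Phi S\,(\Phi^{T-1}-S^{T-1})\,dx\ge0 .$$
By continuity, $\Delta^2+s^2>4s^2$ for all sufficiently small $\lambda_0$. Step 5 of Appendix A.2 gives $\min C_0\to_p\frac12\log(\Delta^2+s^2)$, whereas $C(0,0,0)\to_p\frac12\log(4s^2)$. This proves part 1.

**Step 2 (Half-normal moments).** Let $z=|Z|$, with order statistics $z_{(1)}<\dots<z_{(T)}$. The function $E(\bar z\mid z_{(1)}=y)=y/T+\beta h(y)$ has slope at least $2/\pi>1/2$ on $y\ge0$. Hence $2\operatorname{Cov}(\bar z,z_{(1)})\ge\operatorname{Var}z_{(1)}$, and $\operatorname{Var}D\le\sigma_z^2/T$.

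Also $d=\beta E\{h(z_{(1)})-z_{(1)}\}\le\beta c$. With $x=d/s$, these bounds give
$$(\Delta^2+s^2)/s^2\le1/\beta+x^2,\qquad x\le\bar x:=1.324\sqrt\beta .$$

**Step 3 (Rank weights).** For real $j\in[1,T]$, give $z_{(i)}$ the weight $(T/j)\min\{1,(j-i+1)_+\}$. These rules join the constant rule, at $j=T$, to the minimum rule, at $j=1$. By Lemma 1 they have value $jL/T$.

The reach is a linear combination of the expected spacings $E(z_{(i+1)}-z_{(i)})$, with coefficients $(T-i)/T-(j-i)_+/j$. The coefficients for $d$ are $(T-i)/T$. The ratio of the two lies in $[0,1]$ and increases in $i$. The expected spacings also increase in $i$, because the density decreases.

Chebyshev's sum inequality now gives $A\ge\theta d$, where $\theta\in[0,1]$ is the ratio obtained with equal spacings. Since $\sum_{i\ge1}(j-i)_+\le j(j-1)/2+1/8$,
$$\theta\ge\frac{T-j-1/4}{T-1},\qquad\text{or equivalently}\qquad\frac jT\ge\frac3{4T}+\beta(1-\theta).$$

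**Step 4 (Verify the criterion).** We need $4^{j/T}(1+\theta^2x^2)>1/\beta+x^2$. Both sides are affine in $x^2$, and the inequality holds at $x=0$.

For $T\ge11$ we have $\bar x\le2L\beta+0.03/T$. Also $\log(1+\theta^2\bar x^2)\ge\log(1+\bar x^2)-\bar x(1-\theta)$. Therefore
$$4^{j/T}(1+\theta^2\bar x^2)\ge e^{(1.5L-0.03)/T}(1+\bar x^2)>(1+1/T)(1+\bar x^2)>1/\beta+\bar x^2 .$$
So $H>J(A)$ along the whole path for half-normal errors.

Now let $z=|Z|-v$. The expected order statistics, $\Delta$ and $s$ are continuous in $\sigma_v$, and the values of the rank rules do not change. The strict inequality on the compact path therefore persists for all sufficiently small $\sigma_v$. Proposition 1 proves part 2. ∎
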